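# Group Invariant Random Features: Optimal Numbers of Templates, Transformations and Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the group invariant random features of Mroueh, Voinea and Poggio can approximate their Haar-integration kernel. Consider $N\le\infty$ points on the unit sphere of $\mathbb R^d$ and put $\ell=\min(d,\log N)$. With $m$ templates, $r$ group elements per template and $n$ bins, we obtain a uniform error of order $\sqrt{\ell/(dm)}+1/(r\sqrt d)+1/n$ for every compact group. When $\ell\le m\le\ell^{O(1)}$, we prove that no choice of templates and group elements, even a data-dependent one, does better in the worst case. The main step shows that embedding $\ell_2^d$ linearly into $\ell_1^m$ with distortion $1+\eta$ requires $m=\Omega(d/\eta^2)$ whenever $\eta\ge d^{-O(1)}$. This matches Gordon's 1985 upper bound. In this range it also removes the logarithmic loss from the best known lower bound for $\ell_1$ subspace embeddings. Finally, we sharpen the risk bound for learning with these features.

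## 1 Introduction

A signal can be encoded invariantly to a group by projecting it on transformed copies of stored templates and recording the distribution of the projections [2]. Mroueh, Voinea and Poggio [1] showed that this encoding is a random feature map for an invariant kernel. Its cost is set by the numbers of templates, transformations and histogram bins. We find the optimal order of all three. We start with the guarantee of [1] and leave the wider literature to Section 5.

### 1.1 Invariant Kernels and Their Approximation

**Haar-Integration Kernels.** Let $d\ge2$, and let $G$ be a compact subgroup of $O(d)$ with Haar probability measure $\mu$. Averaging a kernel $k_0$ over two orbits gives the invariant kernel $\iint k_0(gx,g'z)\,d\mu(g)d\mu(g')$ of [3]. The features of [1] approximate such a kernel $K_s$, whose base kernel is an affine function of $\|x-z\|$.

**The Known Guarantee.** At fixed confidence, Theorem 2 of [1] bounds the error on $N$ points by a multiple of
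$$\sqrt{\frac{\log N}{m}}+\sqrt{\frac{\log (Nm)}{r}}+\frac1n .$$
Remark 4 of that paper asks for the data-dependent templates of smallest distortion.

**The Relevant Scale.** The nonconstant part of $K_s$ has size $O(d^{-1/2})$. An informative approximation must therefore have error $\eta/\sqrt d$ with $\eta$ small.

### 1.2 Contributions

The table shows the resources used to reach error $\eta/\sqrt d$, up to constants.

| | templates $m$ | group elements $r$ | bins $n$ |
|---|---|---|---|
| Sufficient by [1] | $d\,\eta^{-2}\log N$ | $d\,\eta^{-2}\log(Nm)$ | $\sqrt d/\eta$ |
| Sufficient, and necessary in the worst case (Corollary 1) | $\eta^{-2}\min(d,\log N)$ | $1/\eta$ | $\sqrt d/\eta$ |

1. We prove the upper bounds, on finite sets and on the whole sphere. They use fresh group elements for each template, which leaves the number $mr$ of stored vectors unchanged. We also improve the bound for the unmodified sampler of [1].
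2. We prove matching lower bounds for all choices of templates and group elements, at polynomially small accuracy. In the worst case, optimized templates gain only a constant factor over random ones.
3. To do so, we prove a sharp lower bound for embedding Euclidean space into $\ell_1^m$.
4. We reduce the group term in the learning bound of [1] from $\sqrt{(\log m)/r}$ to $1/\sqrt{dr}$.

## 2 From Templates to Feature Maps

Fix $s\in[1,2]$. The random template $t\in\mathbb R^d$ has a rotation invariant law with $\|t\|\le s$ and $\mathbb E\|t\|\ge1/4$. This covers both choices in [1]: the uniform law on $\mathbb S^{d-1}$, and $\mathcal N(0,I/d)$ conditioned on $\|t\|^2<s$. Put $\kappa=\mathbb E|\langle t,x\rangle|$ for any unit vector $x$, so that $\kappa\asymp d^{-1/2}$. For $x,z\in\mathbb S^{d-1}$ define
$$\psi(x,t,\tau)=\mu\{g:\langle gt,x\rangle\le\tau\},\qquad K_s(x,z)=\mathbb E_t\int_{-s}^s\psi(x,t,\tau)\psi(z,t,\tau)\,d\tau .$$

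A *design* consists of vectors $t_1,\dots,t_m$ of norm at most $s$, elements $g_{ji}\in G$ for $j\le m$ and $i\le r$, and an integer $n\ge1$. With $h=s/n$, its feature map is
$$\hat\psi_j(x,\tau)=\frac1r\sum_{i=1}^r\mathbf 1_{\langle g_{ji}t_j,x\rangle\le\tau},\qquad \Phi(x)=\sqrt{\frac hm}\,\Big[\hat\psi_j(x,kh)\Big]_{j\le m,\ -n\le k\le n}.$$
Its error on a set $\mathcal D\subset\mathbb S^{d-1}$ is
$$\operatorname{Err}(\mathcal D)=\sup_{x,z\in\mathcal D}\big|\langle\Phi(x),\Phi(z)\rangle-K_s(x,z)\big| .$$

We use two random designs. In both, the $t_j$ are independent copies of $t$, and the group elements have law $\mu$ and are independent of the templates. Under *independent sampling*, all the $g_{ji}$ are independent. Under *shared sampling*, the scheme of [1], we take $g_{ji}=g_i$ with $g_1,\dots,g_r$ independent.

The letters $c,C$ denote positive absolute constants unless a dependence is indicated. For $\delta\in(0,1)$ we write $\Lambda=\log(2/\delta)$.

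## 3 The Expected Kernel and a Sharp Concentration Result

This section states the main results, whose proofs are in the appendices. The first is preparatory. It is an exact form of Theorem 1 of [1], together with the effect of binning. Define
$$H_j(x,z)=\frac1{r^2}\sum_{i,i'}\max\big(\langle g_{ji}t_j,x\rangle,\langle g_{ji'}t_j,z\rangle\big),\qquad \hat K=s-\frac1m\sum_jH_j .$$

**Theorem 1 (Expected kernel).** *For all $x,z\in\mathbb S^{d-1}$ and every design,*
$$K_s(x,z)=s-\frac\kappa2\iint\|gx-g'z\|\,d\mu(g)d\mu(g'),\qquad 0\le\langle\Phi(x),\Phi(z)\rangle-\hat K(x,z)\le h .$$

**Theorem 2 (Uniform concentration).** *Let $\mathcal D\subset\mathbb S^{d-1}$ have at most $N$ points, where $2\le N\le\infty$, and let $\ell=\min(d,\log N)$.*

1. *Under independent sampling, with probability at least $1-\delta$,*
$$\operatorname{Err}(\mathcal D)\le C\sqrt{\frac{\ell\Lambda}{dm}}+\frac{C}{r\sqrt d}+\frac sn .$$
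2. *Under shared sampling, the same holds with the middle term multiplied by $\Lambda+\min\{\log N,\sqrt d,\sqrt{r\log d}\}$.*

In particular, at fixed confidence the original features of [1] have error $O(m^{-1/2}+r^{-1}+n^{-1})$ on the entire sphere, uniformly in the dimension and the group. The next theorem shows that each term in part 1 is needed.

**Theorem 3 (Optimality among all designs).** *For every integer $A\ge2$ there are $c_A,C_A>0$ with the following property. If $\ell=\min(d,\log N)\ge C_A$, there are a compact group $G\subset O(d)$ and a set $\mathcal D$ of at most $N$ unit vectors such that every design satisfies:*

1. $\operatorname{Err}(\mathcal D)\ge s/(2n)$;
2. $\operatorname{Err}(\mathcal D)\ge c_A\sqrt{\ell/(d\max(m,\ell))}$, *if $m\le\ell^A$;*
3. $\operatorname{Err}(\mathcal D)\ge c_A/(r\sqrt d)$, *if $r\le\ell^A$.*

For $\ell\le m\le\ell^A$ this matches Theorem 2 for all $r$ and $n$, because the template term dominates the group term once $r>m$. Applying Theorem 3 with $2A+1$ in place of $A$ gives the table of Section 1.2.

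**Corollary 1 (Optimal resources).** *Let $\ell\ge C_A$ and $\ell^{-A}\le\eta\le c_A$. For every group and every set of at most $N$ unit vectors, error $\eta/\sqrt d$ is attained with*
$$m=O(\ell/\eta^2),\qquad r=O(1/\eta),\qquad n=O(\sqrt d/\eta).$$
*There are a group and a set for which all three orders are necessary, up to constants depending on $A$.*

The hard part of Theorem 3 is the bound on the number of templates. It comes from a statement that involves no group.

**Theorem 4 (Approximating the Euclidean norm).** *For every integer $A\ge2$ there are $c_A,C_A>0$ with the following property. For each $p\ge C_A$ there is a set $\mathcal W\subset\mathbb S^{p-1}$ of at most $e^{C_Ap}$ points such that, for all $p\le m\le p^A$ and all $a_1,\dots,a_m\in\mathbb R^p$,*
$$\max_{x\in\mathcal W}\Big|\sum_{j=1}^m|\langle a_j,x\rangle|-1\Big|\ge c_A\sqrt{\frac pm}.$$

**Corollary 2 (Euclidean subspaces of $\ell_1^m$).** *Let $p\ge C_A$ and $p^{-A}\le\eta<1$. If a linear map $T:\mathbb R^p\to\mathbb R^m$ satisfies $(1-\eta)\|x\|_2\le\|Tx\|_1\le(1+\eta)\|x\|_2$ for all $x$, then $m\ge c_A\,p/\eta^2$.*

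Indeed, $T$ is injective, so $m\ge p$. Either $m>p^{2A+1}\ge p/\eta^2$, or Theorem 4 applies to the rows of $T$.

**Remark 1 (Idea of the proof).** For random $a_j$, the error at a typical point is only of order $m^{-1/2}$. To gain the factor $\sqrt p$ we test on a Gaussian vector whose mean and covariance are random and correlated. The correlation shifts the expected value of a fixed fraction of the terms $|\langle a_j,x\rangle|$ by a relative amount of order at least $\sqrt{p/m}$. To first order, no term shifts in the opposite direction, and the expected Euclidean norm barely changes.

**Remark 2 (Scope).** Theorem 4 needs some upper limit on $m$, since for fixed $p$ the optimal error decays faster than $m^{-1/2}$ [11, 12]. We do not treat superpolynomial $m$. Theorem 3 is a worst-case statement, and particular groups or data sets may be easier. We do not claim that part 2 of Theorem 2 is sharp.

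## 4 Learning with the Invariant Features

Let $P$ be the law of a training example $(x,y)\in\mathbb S^{d-1}\times\{\pm1\}$. Let the test law $P'$ be the law of $(gx,y)$, where $g\in G$ is random and may depend on $(x,y)$. This includes the setting of [1], where training uses a core set and testing uses its orbits. For an $L$-Lipschitz loss $V$, write $\mathcal E_P(f)=\mathbb E_PV(yf(x))$. The two function classes of [1] are
$$\mathcal F=\Big\{\mathbb E_t\int_{-s}^sa(t,\tau)\psi(\cdot,t,\tau)\,d\tau:\ |a|\le B\Big\},\qquad \tilde{\mathcal F}=\Big\{h\sum_{j,k}w_{jk}\hat\psi_j(\cdot,kh):\ |w_{jk}|\le \frac Bm\Big\}.$$

**Theorem 5 (Excess risk).** *Let $f_N$ minimize the empirical risk over $\tilde{\mathcal F}$ on $N$ independent examples from $P$. Under either sampling scheme, with probability at least $1-\delta$,*
$$\mathcal E_{P'}(f_N)\le\inf_{f\in\mathcal F}\mathcal E_{P'}(f)+CLB\sqrt\Lambda\Big(\frac1{\sqrt N}+\frac1{\sqrt m}+\frac1{\sqrt{dr}}+\frac1n\Big).$$
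*If $P'=P$, the term $1/\sqrt{dr}$ can be omitted.*

Theorem 3 of [1] has $\sqrt{(\log m)/r}$ in place of $1/\sqrt{dr}$. Here the group sample matters only for passing from the training law to the test law. It costs nothing in the approximation of $\mathcal F$.

## 5 Relation to Previous Work

**Approximating Invariant Kernels.** Sriperumbudur and Szabó [5] obtained optimal uniform rates for random Fourier features by empirical process methods, which we also use for the template term. Raj et al. [4] treated group averages of the Gaussian kernel. Their uniform error is $\varepsilon+1/r$, under the condition $r\gtrsim d/\varepsilon^2$. Tahmasebi, Weber and Jegelka [7], building on Alon and Roichman [8], showed that a random group average approximates the full average on a $D$-dimensional function space within $O(\sqrt{(\log D)/r})$. We use an estimate of this kind in each polynomial degree to prove part 2 of Theorem 2. The identity behind Theorem 1 is the classical slicing formula for the distance kernel, whose pointwise sampling error is studied in [6].

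**Embeddings into $\ell_1$.** Improving on Figiel, Lindenstrauss and Milman [9], Gordon [10] showed that $m=O(p/\eta^2)$ suffices in Corollary 2. For the trivial group, the template term of Theorem 2 on the sphere is essentially his result. Bourgain, Lindenstrauss and Milman [11] proved the lower bound $c(p)\,\eta^{-2(p-1)/(p+2)}$, which addresses fixed $p$.

Reis and Rothvoss [13] recently extended the upper bound $O(p/\eta^2)$ to every $p$-dimensional subspace of $\ell_1$. Li [14] proved by an encoding argument that some such subspaces need $\Omega(p/(\eta^2\log^C(1/\eta)))$ coordinates, provided $p\gtrsim\log(1/\eta)$. Corollary 2 has a narrower range of $\eta$, but it loses no logarithm and applies to Euclidean space itself. Together with [13], it shows that the optimal dimension of $\ell_1$ subspace embeddings is $\Theta_A(p/\eta^2)$ for large $p$ and $p^{-A}\le\eta\le1/2$. We know of no earlier lower bound of this order for the Euclidean norm.

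**Borrowed Techniques.** Step 1 of Appendix B is a standard factorization argument of Grothendieck–Pietsch type. The construction of a finite hard set from random points and a net of linear maps follows Larsen and Nelson [15]. The tensor power bound used for the group elements is of the type introduced by Welch [16].

## Appendix A. Proofs of Theorems 1 and 2

The standard tools (T1)–(T6) are stated in Appendix D.

**Proof of Theorem 1.** For $a,b\in[-s,s]$ we have $\int_{-s}^s\mathbf 1_{a\le\tau}\mathbf 1_{b\le\tau}\,d\tau=s-\max(a,b)$. Since $2\max(a,b)=a+b+|a-b|$, rotation invariance gives
$$\mathbb E\max(\langle t,u\rangle,\langle t,v\rangle)=\tfrac\kappa2\|u-v\|. \tag{1}$$
The formula for $K_s$ follows by Fubini's theorem and the invariance of $\mu$ under inversion. The second claim follows by averaging the identity
$$h\sum_{k=-n}^n\mathbf 1_{a\le kh}\mathbf 1_{b\le kh}=s+h-h\lceil\max(a,b)/h\rceil \tag{2}$$
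over $j,i,i'$. ∎

We need two more facts. First, let $a_j,b_j$ be vectors of norm at most 2, and let $\epsilon_j$ be independent random signs. Then
$$\mathbb E\sup_{\|x\|,\|z\|\le1}\Big|\frac1m\sum_{j=1}^m\epsilon_j\max(\langle a_j,x\rangle,\langle b_j,z\rangle)\Big|\le\frac C{\sqrt m}. \tag{3}$$
To see this, write $\max(a,b)=b+(a-b)_+$, remove the positive part by (T1), and use $\mathbb E\|\sum\epsilon_ja_j\|\le2\sqrt m$ and its analogue for the $b_j$.

Second, the binomial series gives $1-\sqrt{1-u}=\sum_{k\ge1}\lambda_ku^k$ on $[-1,1]$, with $0<\lambda_k\le k^{-3/2}$ and $\sum\lambda_k=1$. For unit $x$, the vector $\Gamma(x)=\bigoplus_k\sqrt{\lambda_k}\,x^{\otimes k}$ therefore has norm one, and for unit $x,z$,
$$\|x-z\|=\sqrt2\Big(1-\sum_k\lambda_k\langle x,z\rangle^k\Big)=\sqrt2\big(1-\langle\Gamma(x),\Gamma(z)\rangle\big). \tag{4}$$

**Proof of Theorem 2.** By Theorem 1 it suffices to bound $\hat K-K_s$. Let $\bar K=\mathbb E\hat K$ under independent sampling, and $\bar K=\mathbb E[\hat K\mid g_1,\dots,g_r]$ under shared sampling.

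*Fluctuation.* The $H_j$ are independent, after conditioning on the $g_i$ in the shared case, and $|H_j|\le2$. Symmetrization, followed by (3) for each pair $(i,i')$, gives $\mathbb E\sup|\hat K-\bar K|\le C/\sqrt m$ over the whole sphere. By (T2), this supremum is at most $C\sqrt{\Lambda/m}$ with probability at least $1-\delta/2$.

For fixed $x,z$, the variable $H_j(x,z)$ has sub-Gaussian norm at most $C/\sqrt d$, by (T3) and the triangle inequality. For finite $N$, a union bound therefore gives the alternative estimate $C\sqrt{(\log N+\Lambda)/(dm)}$ on $\mathcal D$. The smaller of the two estimates is at most $C\sqrt{\ell\Lambda/(dm)}$.

*Bias under independent sampling.* Separating the terms with $i=i'$ and using (1), we get
$$\bar K(x,z)-K_s(x,z)=\frac{\kappa}{2r}\Big(\iint\|gx-g'z\|\,d\mu\, d\mu-\|x-z\|\Big).$$
This has modulus at most $\kappa/r$, which proves part 1.

*Bias under shared sampling.* Let $G$ act on the direct sum of the spaces of symmetric tensors. Let $\Pi$ be the Haar average of this action, and let $\hat\Pi$ be its average over $g_1^{-1},\dots,g_r^{-1}$. Then $\Pi$ is an orthogonal projection and $\Pi\hat\Pi=\Pi$. By (1) and (4),
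$$\bar K(x,z)-K_s(x,z)=\frac\kappa{\sqrt2}\big\langle(\hat\Pi-\Pi)\Gamma(x),(\hat\Pi-\Pi)\Gamma(z)\big\rangle .$$
The bias is thus at most $\kappa Z^2$, where $Z=\sup_{x\in\mathcal D}\|(\hat\Pi-\Pi)\Gamma(x)\|$. By (T2), with probability at least $1-\delta/2$ we have $Z^2\le2(\mathbb EZ)^2+C\Lambda/r$.

For a single $x$, $\mathbb E\|(\hat\Pi-\Pi)\Gamma(x)\|^2\le1/r$. Hence (T2) and a union bound give $r(\mathbb EZ)^2\le C\log N$.

The symmetric tensors of degree $k$ have dimension $D_k=\binom{d+k-1}k$. Applying (T4) in each degree gives
$$r\,\mathbb EZ^2\le C\sum_{k\ge1}k^{-3/2}\min\{r,\log(2D_k)\}.$$
Using $\log(2D_k)\le k\log(2d)$ and splitting the sum at $k=r/\log(2d)$ bounds it by $C\sqrt{r\log d}$. We also have $\log D_k\le k\log(2ed/k)$ for $k\le d$, and $\log D_k\le d\log(2ek/d)$ for $k>d$. These bound the sum by $C\sqrt d$, and part 2 follows. ∎

## Appendix B. Proofs of Theorems 3 and 4

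In this appendix all constants may depend on $A$, and $p$ is large in terms of $A$. We write $\sigma$ for the uniform probability measure on $\mathbb S^{p-1}$ and $\gamma$ for a standard Gaussian vector in $\mathbb R^p$. We put $\kappa_p=\int|u_1|\,d\sigma(u)$, so that $\frac12p^{-1/2}\le\kappa_p\le p^{-1/2}$.

**Lemma 1 (Many directions have a large error).** *Let $A\ge4$ and $p\le m\le p^A$. Suppose that $f(x)=\sum_{j=1}^m|\langle a_j,x\rangle|$ satisfies $f(x)\le5\|x\|$ on $\mathbb R^p$. Then*
$$\sigma\big\{|f-1|>c\sqrt{p/m}\big\}\ge e^{-Cp}.$$

**Proof.** Put
$$\rho=p/m\ge p^{-A},\qquad k=24A,\qquad\theta=\rho^{2/k}.$$
We may assume that $\rho\le\rho_0$ for a small constant $\rho_0$. Otherwise we append zero vectors until $m=\lceil p/\rho_0\rceil\le p^A$, which only changes $c$. Suppose that $0<\eta\le\sqrt\rho$ and
$$\sigma\{|f-1|>\eta\}\le(5ek)^{-p}. \tag{5}$$
It suffices to deduce that $\eta\ge c\sqrt\rho$.

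Let $\nu=\kappa_p\sum_{a_j\ne0}\|a_j\|\,\delta_{a_j/\|a_j\|}$. Then
$$\int|\langle x,u\rangle|\,d(\nu-\sigma)(u)=\kappa_p\big(f(x)-\|x\|\big).$$
Call a random vector $Z$ *admissible* if it has a density bounded by 1, $\mathbb E\|Z\|^2\le k^2p$, and $\mathbb P(\|Z\|>k\sqrt p)\le C\rho^2$. For such a vector,
$$\Big|\mathbb E\int|\langle Z,u\rangle|\,d(\nu-\sigma)(u)\Big|\le C(\eta+\rho). \tag{6}$$
Indeed, the ball of radius $k\sqrt p$ has volume at most $(5k)^p$. So the probability that $Z$ lies in this ball and has its direction in the set (5) is at most $e^{-p}\le C\rho^2$. Hence $|f(Z)-\|Z\||\le\eta\|Z\|$ outside an event of probability $C\rho^2$. On that event we use $|f(Z)-\|Z\||\le4\|Z\|$ and the Cauchy–Schwarz inequality.

If $\frac12I\preceq Q\preceq\frac32I$, then $Q^{1/2}\gamma$ is admissible by (T3). For these $Q$, (6) gives
$$\Big|\int\sqrt{u^\top Qu}\,d(\nu-\sigma)\Big|\le C\sqrt\rho. \tag{7}$$
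Taking $Q=I$ shows that the mass of $\nu$ lies in $[3/4,5/4]$.

***Step 1: a part of $\nu$ with small second moments.*** For any $Q\succeq0$ of trace one,
$$\int\sqrt{u^\top Qu}\,d\nu=\sqrt{\pi/2}\;\kappa_p\,\mathbb Ef(Q^{1/2}\gamma)\le7/\sqrt p .$$
The restriction $\nu'$ of $\nu$ to $\{\sqrt{u^\top Qu}\le28/\sqrt p\}$ thus has mass at least $1/2$ and satisfies $\int u^\top Qu\,d\nu'\le196/p$. The measures $0\le\nu'\le\nu$ of mass at least $1/2$ form a finite-dimensional compact convex set, and the last integral is bilinear in $(Q,\nu')$. By the minimax theorem, one such measure $\nu_1$ works for all $Q$:
$$\int uu^\top d\nu_1\preceq\frac{196}pI. \tag{8}$$

***Step 2: small fourth moments.*** Write $\nu_1=\sum w_j\delta_{u_j}$. Let $W=\sum\gamma_jB_j$, where $B_j=\sqrt{pw_j}\,u_ju_j^\top$ and the $\gamma_j$ are independent standard Gaussian variables. Then
$$\mathbb E(u^\top Wu)^2=p\int\langle u,v\rangle^4d\nu_1(v),\qquad \mathbb E\int(u^\top Wu)^2d\sigma\le C/p .$$
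By (8), $\sum B_j^2\preceq196I$. Since $\operatorname{tr}(B_iB_jB_iB_j)\le\operatorname{tr}(B_i^2B_j^2)$, we get $\mathbb E\operatorname{tr}W^4\le3\operatorname{tr}\big[(\sum B_j^2)^2\big]\le Cp$.

Put $R=\rho^{-1/8}$. Obtain $W'$ from $W$ by setting to zero the eigenvalues of modulus greater than $R$. By (8),
$$\mathbb E\int\big(u^\top(W-W')u\big)^2d(\nu_1+\sigma)\le\frac Cp\,\mathbb E\operatorname{tr}\big[(W-W')^2\big]\le\frac{C\,\mathbb E\operatorname{tr}W^4}{pR^2}\le\frac C{R^2}.$$
For $|y|\le1$ we have $y^2/4\le2-\sqrt{1+y}-\sqrt{1-y}\le y^2$. Applying (7) to $I$ and to $I\pm W'/(2R)$ therefore gives
$$\int(u^\top W'u)^2d\nu\le4\int(u^\top W'u)^2d\sigma+CR^2\sqrt\rho .$$
Combining these estimates,
$$p\iint\langle u,v\rangle^4d\nu_1d\nu_1\le C\big(R^2\sqrt\rho+R^{-2}+p^{-1}\big)\le C\rho^{1/A}=C\theta^{12}.$$
By Markov's inequality, $\nu_1$ has a restriction $\nu_2$ of mass at least $1/4$ such that
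$$\int\langle u,v\rangle^4d\nu_1(u)\le C\theta^{12}/p\qquad\text{for all }v\in\operatorname{supp}\nu_2. \tag{9}$$

***Step 3: an equilibrium measure.*** Among the measures $0\le\omega\le\nu_2$ of mass $1/8$, choose one that minimizes $\iint\langle u,v\rangle^{k+2}d\omega\,d\omega$. For even $l$ put
$$e_l(u)=\int\langle u,v\rangle^l\,d\omega(v),\qquad\text{and let}\qquad\beta=\max_{\operatorname{supp}\omega}e_{k+2}.$$
Then
$$\beta\ge\frac1{8m},\qquad e_{k+2}\ge\beta\ \text{ on }\operatorname{supp}(\nu_2-\omega). \tag{10}$$
The first inequality holds because $\omega$ has an atom of mass at least $1/(8m)$. If the second failed at some point, moving a little mass to that point from an atom attaining $\beta$ would lower the double integral.

By (8), $e_2\le196/p$ on the sphere. Hölder's inequality and $p\beta\ge\rho/8$ give
$$e_k\le e_{k+2}^{1-2/k}e_2^{2/k}\le C\beta/\theta\qquad\text{on }\operatorname{supp}\omega. \tag{11}$$
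We will repeatedly use the following consequence of $2|ab|\le a^2+b^2$, valid for even $l$:
$$\iint|\phi(v)\phi(v')|\,\langle v,v'\rangle^l\,d\omega\,d\omega\le\int\phi^2e_l\,d\omega. \tag{12}$$
For any unit vector $u$ we have $e_6(u)=\langle u^{\otimes4},\int\langle u,v\rangle^2v^{\otimes4}d\omega\rangle$. Hence, by Cauchy–Schwarz, (12) and (9),
$$e_6(u)^2\le\iint\langle u,v\rangle^2\langle u,v'\rangle^2\langle v,v'\rangle^4d\omega\,d\omega\le C\theta^{12}e_4(u)/p .$$
Since $e_4^2\le e_2e_6$, it follows that
$$p\,e_4(u)\le C\theta^4\qquad\text{for every unit vector }u. \tag{13}$$

***Step 4: a random matrix with nearly constant quadratic forms.*** Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors, independent of $\gamma$. Define
$$M=\sqrt{\frac p\beta}\int\prod_{l=1}^k\langle\xi_l,v\rangle\;vv^\top d\omega(v),\qquad S=\mathbb EM^2,$$
and, for a unit vector $u$,
$$X_u=u^\top Mu,\qquad Y_u=u^\top(M^2-S)u .$$
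In this step, integrals are over variables $v_1,v_2,\dots$, each against $\omega$. We write $b_i=\langle u,v_i\rangle$ and $v_{ij}=\langle v_i,v_j\rangle$. We have $\mathbb EM=0$, and by (11)–(13),
$$\operatorname{tr}S=\frac p\beta\int v_{12}^{k+2}\le p,\qquad u^\top Su=\frac p\beta\int b_1b_2v_{12}^{k+1}\le\frac C\theta\le Cp^{1/12}, \tag{14}$$
$$\mathbb EX_u^2=\frac p\beta\int b_1^2b_2^2v_{12}^k\le\frac{Cp\,e_4(u)}\theta\le C\theta^3 .$$

To treat $Y_u$, put $\alpha_1=v_{12}v_{34}$, $\alpha_2=v_{13}v_{24}$ and $\alpha_3=v_{14}v_{23}$. The Gaussian fourth moment formula gives
$$\mathbb EY_u^2=\frac{p^2}{\beta^2}\int b_1b_2b_3b_4\;\alpha_1\big[(\alpha_1+\alpha_2+\alpha_3)^k-\alpha_1^k\big].$$
The polynomial in the $\alpha_i$ is a sum of fewer than $3^k$ monomials. Each has degree $k+1$ and involves at least two different variables. Its modulus is therefore at most the $k$th power of the largest $|\alpha_i|$ times the second largest, and hence at most $\sum_{i\ne i'}\alpha_i^k|\alpha_{i'}|$. Permuting $v_1,\dots,v_4$ shows that these six terms have the same integral against $|b_1b_2b_3b_4|$. Moreover,
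$$\begin{aligned}\int|b_1b_2b_3b_4|\,v_{12}^kv_{34}^k\,|v_{13}v_{24}|&\le\frac12\int v_{12}^kv_{34}^k\big(b_1^2b_3^2v_{13}^2+b_2^2b_4^2v_{24}^2\big)\\&=\int e_k(v_1)e_k(v_3)\,b_1^2b_3^2v_{13}^2\ \le\ \frac{C\beta^2}{\theta^2}\cdot\frac{e_4(u)}p,\end{aligned}$$
where we used (11), (12) and $e_2\le196/p$. By (13), $\mathbb EY_u^2\le C\theta^2$.

Both $X_u$ and $Y_u$ are polynomials of degree at most $2k$ in Gaussian variables. By (T5),
$$\mathbb E(|X_u|+|Y_u|)^k\le C\theta^k=C\rho^2\qquad\text{for every unit vector }u. \tag{15}$$

***Step 5: the test vectors.*** For $a\in[-1,1]$ define
$$Q_a=I+(I+aM)^2+(1-a^2)S\succeq I,\qquad\zeta=\sum_{l=1}^k\xi_l,\qquad Z_a=\zeta+Q_a^{1/2}\gamma .$$
With the deterministic number $q_u=2+u^\top Su$, we have
$$u^\top Q_au=q_u+2aX_u+a^2Y_u .$$

We check that $Z_a$ is admissible. Its density is at most 1 because $Q_a\succeq I$, and $\mathbb E\|Z_a\|^2\le(k+3)p$ by (14). Let $\bar u=\gamma/\|\gamma\|$, which is independent of $M$. By (T3), (14) and (15), the inequalities
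$$\|\zeta\|\le2\sqrt{kp},\qquad\|\gamma\|\le2\sqrt p,\qquad\|S^{1/2}\gamma\|\le2\sqrt p,\qquad|X_{\bar u}|+|Y_{\bar u}|\le1$$
all hold outside an event of probability at most $3e^{-cp^{11/12}}+C\rho^2\le C\rho^2$. When they hold,
$$\gamma^\top Q_a\gamma=\|S^{1/2}\gamma\|^2+\|\gamma\|^2(2+2aX_{\bar u}+a^2Y_{\bar u})\le20p,$$
so $\|Z_a\|\le(2\sqrt k+5)\sqrt p\le k\sqrt p$.

Let $\varphi_q$ be the density of $\mathcal N(0,q)$, and let $F(b,q)=\int|b+y|\varphi_q(y)\,dy$. Integrating out $\gamma$ in (6) gives
$$\Big|\mathbb E\int F\big(\langle\zeta,u\rangle,\ q_u+2aX_u+a^2Y_u\big)\,d(\nu-\sigma)(u)\Big|\le C(\eta+\rho)\qquad(|a|\le1). \tag{16}$$
By the heat equation, $\partial_qF(b,q)=\frac12\partial_b^2F(b,q)=\varphi_q(b)$. Thus each $q$-derivative of $F$ of positive order is bounded on $\mathbb R\times[1,\infty)$.

Expand $F$ in its second argument around $q_u$, to order $k-1$. Both $q_u$ and $u^\top Q_au$ are at least 1, so by (15) the remainder contributes at most $C\rho^2$ to (16). What remains is a polynomial $\mathcal P(a)$ of degree less than $2k$, bounded by $C(\eta+\rho)$ on $[-1,1]$. By (T6),
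$$\mathcal P'(0)=2\,\mathbb E\int X_u\,\varphi_{q_u}(\langle\zeta,u\rangle)\,d(\nu-\sigma)(u)\le C(\eta+\rho). \tag{17}$$

***Step 6: the derivative is large.*** Gaussian integration by parts, once in each $\xi_l$, gives
$$\mathbb E\Big[\prod_l\langle\xi_l,v\rangle\,\varphi_q(\langle\zeta,u\rangle)\Big]=\langle u,v\rangle^k\varphi_{q+k}^{(k)}(0)=\frac{(k-1)!!}{\sqrt{2\pi}}\,\frac{\langle u,v\rangle^k}{(q+k)^{(k+1)/2}} .$$
The sign is positive because 4 divides $k$. Hence
$$\mathcal P'(0)=\frac{2(k-1)!!}{\sqrt{2\pi}}\sqrt{\frac p\beta}\int\frac{e_{k+2}(u)}{(q_u+k)^{(k+1)/2}}\,d(\nu-\sigma)(u),$$
and the integrand is nonnegative.

By (8) and (14), $\int u^\top Su\,d\nu_1\le196$. So $q_u\le C$ outside a set of $\nu_1$-mass at most $1/16$. The measure $\nu_2-\omega$ has mass at least $1/8$, and (10) shows that the integral against $\nu$ is at least $c\beta$. The integral against $\sigma$ is at most
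$$\int e_{k+2}\,d\sigma\le Cp^{-(k+2)/2}\le Cp^{-2A}\le C\rho/m\le C\rho\beta .$$
For small $\rho_0$ we conclude that $\mathcal P'(0)\ge c\sqrt{p\beta}\ge c\sqrt\rho$. With (17) this gives $c\sqrt\rho\le C(\eta+\rho)$. After decreasing $\rho_0$ once more, $\eta\ge c\sqrt\rho$. ∎

**Proof of Theorem 4.** We may assume $A\ge4$. Let $c\le1$ and $C$ be the constants of Lemma 1. Fix a $p^{-3A}$-net of the ball of radius 4 with at most $(9p^{3A})^p$ points. There are at most $\exp(p^{A+2})$ tuples of net points with length $m\in[p,p^A]$. Keep those whose function $\tilde f$ is at most 5 on the sphere.

Draw $\lceil2p^{A+2}e^{Cp}\rceil$ independent points from $\sigma$. For each kept tuple, Lemma 1 shows that all these points miss $\{|\tilde f-1|>c\sqrt{p/m}\}$ with probability at most $\exp(-2p^{A+2})$. Some outcome therefore meets every one of these sets. Let $\mathcal W$ consist of that outcome together with a $\frac12$-net of the sphere of size at most $5^p$.

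Now let $f=\sum_j|\langle a_j,\cdot\rangle|$ be arbitrary. If $|f-1|>1$ somewhere on the $\frac12$-net, we are done. Otherwise, since $f$ is a seminorm, its maximum on the sphere satisfies $\max f\le2+\frac12\max f$. So $f\le4$ on the sphere and $\|a_j\|\le4$ for all $j$. Rounding the $a_j$ to the net changes $f$ on the sphere by at most $p^{-2A}\le\frac c2\sqrt{p/m}$ and produces a kept tuple. Hence $|f-1|\ge\frac c2\sqrt{p/m}$ at some point of $\mathcal W$. ∎

**Proof of Theorem 3.** Take $p=\lfloor c\ell\rfloor$ with $c\le1/2$ small. For large $\ell$ we have $\ell^A\le p^{2A}$. Choose orthogonal subspaces $E_0,E_1\subset\mathbb R^d$ of dimension $p$. Let $G$ be the orthogonal group of $E_1$, acting trivially on $E_1^\perp$. Let $\mathcal W\subset E_0$ be the set given by Theorem 4 for the exponent $2A$.

Let $\bar D\in[1,\sqrt2]$ be the mean distance between two independent uniform points of the unit sphere of $E_1$. Draw independent uniform points $x_l,z_l$ on that sphere, for $l\le4^p$. We apply symmetrization and (3), with the sample points in the role of $a_j,b_j$. Some outcome then satisfies, for all unit $a,b\in E_1$,
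$$\begin{aligned}4^{-p}\sum_l\max(\langle a,x_l\rangle,\langle b,z_l\rangle)&=\tfrac{\kappa_p}2\bar D+O(2^{-p}),\\4^{-p}\sum_l\max(\langle a,x_l\rangle,\langle b,x_l\rangle)&=\tfrac{\kappa_p}2\|a-b\|+O(2^{-p}).\end{aligned} \tag{18}$$
Let $\mathcal D$ consist of $\mathcal W$, $-\mathcal W$ and these points. For small $c$ it has at most $e^\ell\le N$ elements. Fix any design and write $\varepsilon=\operatorname{Err}(\mathcal D)$.

*Bins.* A point $x\in\mathcal W$ is fixed by $G$, so $K_s(x,x)=K_s(-x,-x)=s$. By (2) and the inequality $\lceil y\rceil+\lceil-y\rceil\le1$,
$$\|\Phi(x)\|^2+\|\Phi(-x)\|^2\ge2s+h .$$
Hence $\varepsilon\ge h/2$, which is part 1. By Theorem 1 it follows that $|\hat K-K_s|\le3\varepsilon$ on $\mathcal D\times\mathcal D$.

*Templates.* For $x\in\mathcal W$ we have $K_s(x,-x)=s-\kappa$ and $\hat K(x,-x)=s-\frac1m\sum_j|\langle t_j,x\rangle|$. Apply Theorem 4 to the projections of the vectors $t_j/(m\kappa)$ on $E_0$, appending zero vectors if $m<p$. This gives $3\varepsilon\ge c\kappa\sqrt{p/\max(m,p)}$, which implies part 2.

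*Group elements.* Let $r\le p^{2A}$. For unit vectors $u_1,\dots,u_r\in E_1$, equation (4) gives
$$\bar D-\frac1{r^2}\sum_{i,i'}\|u_i-u_{i'}\|=\sqrt2\sum_k\lambda_k\Big(\frac1{r^2}\sum_{i,i'}\langle u_i,u_{i'}\rangle^k-\iint\langle u,v\rangle^kd\sigma\, d\sigma\Big).$$
Each bracket equals $\|\frac1r\sum_iu_i^{\otimes k}-\int u^{\otimes k}d\sigma\|^2$ and so is nonnegative. For $k=4A+2$, keeping only the terms with $i=i'$ shows that the bracket is at least $1/r-Cp^{-2A-1}\ge1/(2r)$. Therefore
$$\frac1{r^2}\sum_{i,i'}\|u_i-u_{i'}\|\le\bar D-\frac cr. \tag{19}$$

The projection of $g_{ji}t_j$ on $E_1$ has the form $R_ju_{ji}$, where $u_{ji}$ is a unit vector and $R_j\ge0$ does not depend on $i$. Let $\bar R$ be the mean of the $R_j$. Let $T_1$ and $T_2$ be the averages over $l$ of $s-\hat K(x_l,z_l)$ and $s-\hat K(x_l,x_l)$. By (18) and (19),
$$T_1\ge\bar R\Big(\frac{\kappa_p}2\bar D-C2^{-p}\Big),\qquad T_2\le\bar R\Big(\frac{\kappa_p}2\Big(\bar D-\frac cr\Big)+C2^{-p}\Big).$$
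Since $2^{-p}=o(\kappa_p/r)$, we get $T_2\le(1-c'/r)T_1$ for a constant $c'\in(0,1)$. On the other hand, $K_s=s-\kappa\bar D/2$ on the unit sphere of $E_1$. So $T_1$ and $T_2$ both lie within $3\varepsilon$ of $\kappa\bar D/2$. It follows that $6\varepsilon\ge c'\kappa\bar D/(2r)$, which is part 3. ∎

## Appendix C. Proof of Theorem 5

We prove three bounds, each with probability at least $1-\delta/3$.

**Approximation error.** Fix $f\in\mathcal F$, with weight function $a$, whose risk is within $LB/\sqrt N$ of the infimum. Put
$$\bar a(t,\tau)=\int a(gt,\tau)\,d\mu(g),\qquad W(t,b)=\int_b^s\bar a(t,\tau)\,d\tau .$$
The function $W$ is $G$-invariant in $t$, $B$-Lipschitz in $b$ and bounded by $4B$. The law of $t$ is $G$-invariant, so $f(x)=\mathbb E_tW(t,\langle t,x\rangle)$. Conditionally on the group elements, every term of
$$\hat f(x)=\frac1{mr}\sum_{j,i}W(t_j,\langle g_{ji}t_j,x\rangle)$$
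therefore has mean $f(x)$. For each $i$, symmetrize and apply contraction to $W(t_j,\cdot)-W(t_j,0)$. This gives $\mathbb E\|\hat f-f\|_\infty\le CB/\sqrt m$, and (T2) then gives $\|\hat f-f\|_\infty\le CB\sqrt{\Lambda/m}$.

Define $\tilde f\in\tilde{\mathcal F}$ by $w_{j,-n}=0$ and $w_{jk}=\frac1{mh}\int_{(k-1)h}^{kh}\bar a(t_j,\tau)\,d\tau$ for $k>-n$. It is obtained from $\hat f$ by moving each second argument of $W$ by at most $h$. Hence
$$\|\tilde f-f\|_\infty\le CB\sqrt{\Lambda/m}+Bh. \tag{20}$$

**Estimation error.** Every member of $\tilde{\mathcal F}$ has the form $\langle w',\Phi(\cdot)\rangle$ with $\|w'\|^2\le3sB^2$, and $\|\Phi(x)\|^2\le3s$. By (T1) and (T2) applied to the loss $V-V(0)$, the empirical risk is within $CLB\sqrt{\Lambda/N}$ of $\mathcal E_P$, uniformly on $\tilde{\mathcal F}$. Thus
$$\mathcal E_P(f_N)\le\mathcal E_P(\tilde f)+CLB\sqrt{\Lambda/N}. \tag{21}$$
If $P'=P$, then (20) and (21) finish the proof.

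**Passing from $P$ to $P'$.** Replacing each $\hat\psi_j$ by $\psi(\cdot,t_j,\cdot)$ turns a member of $\tilde{\mathcal F}$ into an invariant function, which has the same risk under $P$ and $P'$. Hence $|\mathcal E_P-\mathcal E_{P'}|\le LBU$ on $\tilde{\mathcal F}$, where
$$U=\frac1m\sum_j\int h\sum_k\big|\hat\psi_j(x,kh)-\psi(x,t_j,kh)\big|\,d(P+P').$$
Let $F_0=\mathbb E_t\psi(x,t,\cdot)$, which is the distribution function of $\langle t,x\rangle$. By the binomial variance, Jensen's inequality and (T3),
$$\mathbb EU\le\frac{2h}{\sqrt r}\sum_k\sqrt{F_0(kh)(1-F_0(kh))}\le\frac{Ch}{\sqrt r}\sum_ke^{-cdk^2h^2}\le\frac{C(d^{-1/2}+h)}{\sqrt r}.$$
The $m$ summands of $U$ are bounded by a constant. They are independent, after conditioning on the $g_i$ in the shared case. In that case, changing one $g_i$ changes $\mathbb E[U\mid g_1,\dots,g_r]$ by at most $2(2\kappa+h)/r$, because $h\sum_k|\mathbf 1_{b\le kh}-\mathbf 1_{b'\le kh}|\le|b-b'|+h$. Under either scheme, (T2) gives
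$$U\le C\sqrt\Lambda\,\big(m^{-1/2}+(dr)^{-1/2}+h\big).$$
Combining this with (20), (21) and $\mathcal E_P(f)=\mathcal E_{P'}(f)$ proves the theorem. ∎

## Appendix D. Technical Tools

**(T1) Symmetrization and contraction [17].** For independent $X_j$ and independent random signs $\epsilon_j$,
$$\mathbb E\sup_F\Big|\sum_j\big(F(X_j)-\mathbb EF(X_j)\big)\Big|\le2\,\mathbb E\sup_F\Big|\sum_j\epsilon_jF(X_j)\Big| .$$
If the $\phi_j$ are 1-Lipschitz and vanish at 0, then for every bounded $T\subset\mathbb R^m$,
$$\mathbb E\sup_{v\in T}\Big|\sum_j\epsilon_j\phi_j(v_j)\Big|\le2\,\mathbb E\sup_{v\in T}\Big|\sum_j\epsilon_jv_j\Big| .$$

**(T2) Bounded differences [18].** Suppose that a function of $m$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $b\sqrt{m\log(1/\delta)/2}$ with probability at most $\delta$.

**(T3) Sub-Gaussian bounds [18].** A coordinate of a uniform point of $\mathbb S^{d-1}$ has sub-Gaussian norm at most $C/\sqrt d$. An average of $m$ independent variables of sub-Gaussian norm at most $b$ lies within $Cb\sqrt{\Lambda/m}$ of its mean with probability at least $1-\delta$. For $S\succeq0$ and $y>0$,
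$$\mathbb P\big(\|S^{1/2}\gamma\|>\sqrt{\operatorname{tr}S}+y\big)\le e^{-y^2/(2\|S\|)} .$$

**(T4) Matrix Hoeffding inequality [19].** The average $\bar X$ of $r$ independent centered $D\times D$ random matrices of operator norm at most 2 satisfies $\mathbb E\|\bar X\|^2\le C\log(2D)/r$.

**(T5) Gaussian hypercontractivity [20].** A polynomial $X$ of degree at most $D$ in Gaussian variables satisfies $\|X\|_{L^k}\le(k-1)^{D/2}\|X\|_{L^2}$ for $k\ge2$.

**(T6) Markov's inequality for polynomials.** A real polynomial $\mathcal P$ of degree at most $D$ satisfies $\max_{[-1,1]}|\mathcal P'|\le D^2\max_{[-1,1]}|\mathcal P|$.
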